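# A Cubic Memory Threshold for Algebraic Simplex Algorithms on Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An "Algebraic Simplex" algorithm sees only which switches improve its current policy, and uses memory to make up for the missing geometry. We determine, up to a factor $n^{o(1)}$, how much memory it needs to solve discounted turn-based stochastic games with $n$ states and two actions in $\text{poly}(n)$ iterations. Computation within an iteration is unrestricted. For every fixed $\epsilon>0$, every such algorithm with $n^{3-\epsilon}$ bits of memory needs $n^{\Omega(\sqrt{\log n})}$ iterations on some game. The bound is unconditional, and allows randomisation and simultaneous improving switches. On the same games, the memoryless max-gain rule needs at most $n$ switches. In the other direction, $O(n^3)$ bits suffice for $O(n^4)$ switches. The hard games contain numbers of superpolynomial bit-length and rely on the second player. We do not obtain the lower bound for MDPs.

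**Keywords:** Stochastic Games · Simplex · Policy Iteration · Memory · Lower Bounds

## 1 Introduction

Markov Decision Problems (MDPs) and their two-player extension, turn-based stochastic games [18], are commonly solved by policy improvement. One evaluates a policy, switches some states whose other action is better, and repeats. The choice of switches is often guided by geometry: that is, by numerical values and gains.

Mukherjee and Kalyanakrishnan [16] asked what is lost when these numbers are withheld. Their *Algebraic Simplex* (AS) algorithms learn only which switches are improving, and carry a polynomial-sized memory between iterations. Using this memory, AS algorithms match three well-known upper bounds for MDPs up to polynomial factors. The authors ask whether the advantage of geometry is always polynomial, and propose stochastic games as a further setting.

In this paper we find how much memory it takes to replace geometry in stochastic games. As in [16], we use the real RAM model, so bounds depend on the number of states and not on bit-sizes. Earlier lower bounds fall into three groups.

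1. *Individual rules.* Many specific rules take superpolynomial time on games or MDPs, including Howard's rule, Random-Edge and Random-Facet [6, 9, 10]. Each construction is tailored to its rule.
2. *Rules with very little memory.* Disser, Loho, Maat and Mosis [5] treat all deterministic rules that see only the index order of the improving switches. On inputs of size $N$, their superpolynomial bound allows $o(N/\log N)$ memory states, which is fewer than $\log N$ bits.
3. *Abstract instances.* Baligács, Disser and Mosis [2] show that every algorithm needs $n^{\Omega(\log n)}$ queries on acyclic unique sink orientations of the $n$-cube [19]. Their orientations are not guaranteed to come from small games or linear programs.

### 1.1 Contribution

We show that the threshold is cubic. With $n^{3-\epsilon}$ bits, no algorithm that sees only improving sets finishes in polynomially many iterations (Theorem 1). That much memory can hold $n^{2-\epsilon}$ entire policies, whereas the algorithms of [16] use $O(n^2)$ bits when there are two actions. Max-gain is fast on our games, so geometry has a superpolynomial advantage on them over every algorithm below the threshold. A short halving argument shows that the exponent $3$ is optimal (Theorem 2).

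Sections 2 and 3 give definitions and state the theorems. The lower bound then takes three steps.

- Section 4 describes a random process that delays every algorithm, regardless of memory.
- Section 5 compresses its random data into a key of about $n^3$ bits, in a way that an algorithm with less memory cannot detect.
- Section 6 builds an $n$-state game in which the opponent's best response reads the key and runs the process.

Section 7 proves the upper bound.

## 2 Stochastic Games and Policy Improvement

A **game** has $n$ states, divided into $S_{\max}$ and $S_{\min}$, each with actions $0$ and $1$. It has transition probabilities $T(s,a,s')$, rewards $R(s,a)$, and a discount factor $\gamma\in[0,1)$. For $V\in\mathbb R^n$, let
$$Q_V(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s').$$

A **policy** is a map $\pi:S_{\max}\to\{0,1\}$. Define $(F_\pi V)(s)$ to be $Q_V(s,\pi(s))$ on $S_{\max}$ and $\min_a Q_V(s,a)$ on $S_{\min}$. The **value function** $V^\pi$ is the unique fixed point of $F_\pi$. Since $F_\pi$ is monotone and its iterates converge,
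$$F_\pi V\ge V\ \Rightarrow\ V^\pi\ge F_\pi V,\qquad F_\pi V\le V\ \Rightarrow\ V^\pi\le F_\pi V. \tag{1}$$

The **gain** of $s\in S_{\max}$ is $Q_{V^\pi}(s,1-\pi(s))-V^\pi(s)$. The **improving set** $J^\pi$ consists of the states with positive gain, and $\pi$ is optimal exactly when $J^\pi=\emptyset$. The **max-gain** rule switches one state of largest gain. Logarithms are to base 2.

### 2.1 Stopping Games

It is convenient to build games with $\gamma=1$ first. An action is then a **form**: an affine function of the state values, whose coefficients are nonnegative and sum to at most 1. The missing mass is the probability of termination. A minimum of $k$ forms can be written with at most $k$ two-action Min states.

The game is **stopping** if play terminates almost surely under all choices of both players. In that case $F_\pi$ again has a unique fixed point, and (1) holds [4].

To obtain a discounted game, send the missing mass to an absorbing state with reward zero and introduce $\gamma<1$. As $\gamma\to1$, the values of each of the finitely many pairs of policies converge to their undiscounted values. Hence all gains converge, and strict inequalities among them, or with zero, persist for $\gamma$ close to 1.

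## 3 Algebraic Algorithms with Bounded Memory

An **algebraic algorithm with $M$ bits** applies at each iteration a map
$$(\pi,J^\pi,\mathcal M)\mapsto(U,\mathcal M'),\qquad \emptyset\ne U\subseteq J^\pi,\quad \mathcal M,\mathcal M'\in\{0,1\}^M,$$
and switches the states in $U$. It stops when $J^\pi=\emptyset$. The map may be randomised, may depend on $n$, $S_{\max}$ and the iteration number, and need not be efficiently computable. The AS algorithms of [16] are the special case with $|U|=1$ and polynomial work per iteration. Both theorems below hold for any initial policy chosen without knowledge of the transitions and rewards.

**Theorem 1.** *There is a constant $C$ such that the following holds for all sufficiently large $n$ and all integers $D$ with $\log\log n\le D^2\le(\log n)/C$. There is a distribution over $n$-state, two-action discounted games, all with the same $S_{\max}$, such that:*

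1. *every algebraic algorithm with at most $n^3/2^{CD^2}$ bits performs at least $2^{D^3}$ iterations, with probability at least $1-2^{-D}$;*
2. *on each of these games, max-gain makes at most $n$ switches from every policy.*

For fixed $\epsilon\in(0,1)$, taking $D=\lfloor\sqrt{\epsilon(\log n)/C}\rfloor$ gives $n^{\Omega(\sqrt{\log n})}$ iterations against $n^{3-\epsilon}$ bits. Taking $D=\lfloor(\log n)^{2/5}\rfloor$ gives a superpolynomial bound against $n^3/2^{C(\log n)^{4/5}}=n^{3-o(1)}$ bits. By averaging, each algorithm is this slow on some fixed game.

**Theorem 2.** *There is a deterministic algebraic algorithm with $O(n^3)$ bits that switches one state at a time and solves every $n$-state, two-action discounted game in $O(n^4)$ iterations. No bound is claimed on its computation per iteration.*

### 3.1 Related Techniques

Our proofs draw on several earlier ideas.

- Cycles that become valuable only when closed are central to Friedmann's constructions [9]. Fearnley and Savani [7] evaluate circuits through strategy improvement.
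- The argument of [2] also uses levels, each of which buys more steps at the price of a smaller improving set.
- Our generator follows Nisan and Zuckerman [17]. It uses the tree of [11] and the parity samples of bounded-storage cryptography [1, 15].
- We store the key by bit extraction [3], and use the standard decomposition of piecewise linear networks into differences of concave functions (see [20]).
- Theorem 2 combines halving [13] with the counting of sign patterns, as used for orientations in [8].

## 4 A Process that Delays Every Algorithm

Assume throughout that $D$ is large, and set
$$\kappa=2^D,\qquad K=2^{D^2},\qquad \lambda_d=2^{3Dd},\qquad m=2^{9D^2},\qquad I=K^D=2^{D^3}.$$

### 4.1 Construction

**Trees.** The Max states form $m$ complete binary trees. They are the pairs $(i,x)$, where $i\in[m]$ and $x$ is a binary string of length less than $D$. This state has *depth* $|x|+1$, and action $a$ leads to $(i,xa)$. Strings of length $D$ are *leaves*. A policy *selects* one leaf in each tree, by following its actions from the root.

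At any time each tree has a *target* leaf. States on the path to the target *prefer* the action along that path, and all other states prefer $0$. Number the leaves by *ranks* $\rho(z)\in\{1,\dots,2^D\}$. Of two leaves, the higher is the one that takes the preferred action where their paths split. Thus the target has the top rank.

**Phases.** An *episode* of level $d$ consists of $K$ rounds. Each round comprises, in order:

1. one *sweep* for each $x\in\{0,1\}^{d-1}$;
2. an episode of level $d-1$, if $d>1$;
3. one *gate*.

These sweeps and gates are *phases* of level $d$, and are *owned* by the episode. The process is one episode of level $D$, which also owns an extra *final* phase at its end.

Each phase *names* a leaf in every tree. The sweep for $x$ names $x0^{D-d+1}$, and the final phase names $0^D$. A gate names $y(i)\,1\,0^{D-d}$ in tree $i$, where $y(i)\in\{0,1\}^{d-1}$. Each non-final phase of level $d$ also has $\kappa$ *lists*, each with $\lambda_d$ entries from $[m]$.

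The *data* of an episode are the lists and the strings $y(i)$ of the phases it owns. They occupy at most $2^{11D^2}$ bits.

**Held and hidden phases.** Suppose the current phase $v$ has level $d$.

- The *open* episodes are those containing $v$. If $v$ is a gate and $d>1$, the episode just before it in its round is open too.
- A phase is *held* if it is completed and is owned by an open episode.
- In each open episode of level greater than $d$, the gate of the round in progress is *hidden*.

There is at most one open episode per level. The lists of the phases they own therefore have at most $\Lambda=2^{5D^2}\le m/(8\lambda_D)$ entries in total.

A tree listed by a held phase takes as its target the leaf named by the earliest such phase. Every other tree is *free*, and its target is the leaf named by $v$.

**Blocks and guards.** The $b$-th *block* of a phase $u$ consists of the trees on its $b$-th list that are free while $u$ is current and are on no earlier list of $u$. A policy *solves* the block if it selects the leaf named by $u$ in each of its trees.

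If a tree lies in a block of a hidden gate, the leaf named by that gate is a *hidden leaf* of the tree. The tree is a *guard* of the block if this is its only hidden leaf and the policy selects a leaf of lower rank.

Call $(\pi,v)$ **sound** if every held phase has a solved block, $v$ has none, and every block of every hidden gate has a guard. In the game, a hidden gate will be present long before its turn, and its guards will keep it invisible.

**The ideal run.** Before each iteration, *test* whether $\pi$ solves a block of the current phase. If so, complete that phase, move to the next, and test again. Once a test fails, report as the improving set all states where $\pi$ does not take the preferred action. This set is nonempty, since some block is unsolved. Stop the run after $I$ iterations or at the final phase. The run *succeeds* if it performs $I$ iterations and $(\pi,v)$ is sound at each of them.

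### 4.2 Analysis

**Lemma 1.** *At any time:*

1. *a tree lies in at most one block of the held and current phases, and that phase names its target;*
2. *a tree in a block of a hidden gate of level $q$ is listed by no held phase of level at least $q$;*
3. *the target and the hidden leaves of a tree are distinct.*

*Proof.* Suppose $u'$ is held and precedes a phase $u$ that is held or current. Then $u'$ is held while $u$ is current, so the blocks of $u$ avoid its lists. This gives part 1. Likewise, a held phase of level at least $q$ is still held when the hidden gate of level $q$ becomes current, which gives part 2.

A hidden leaf of level $q$ has its last $1$ in position $q$. By part 2, the target of its tree is named by a phase of lower level, so it is zero from position $q$ onwards. This gives part 3. ∎

**Lemma 2.** *If all data are uniform and independent, the ideal run of any algorithm succeeds with probability at least $1-2^{-\kappa/2}$.*

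*Proof.* Fix the algorithm's coins. Consider the $j$-th test of a phase $v$ of level $d$. Define its policy by the modified run in which $v$ is never completed, leaving the policy unchanged if no switch remains. This policy is independent of the lists of $v$ and of all data of later phases, including the hidden gates.

Let $Z$ be the set of free trees that do not select their target. Let $Z'\subseteq Z$ contain those whose selected leaf differs from the target within the first $d$ positions. We bound three bad events.

(a) *$|Z|>2\kappa m/\lambda_d$, and some block of $v$ is solved.* Condition on all lists but one list of $v$. At least $|Z|-\Lambda\ge\kappa m/\lambda_d$ trees of $Z$ are on no other list of an open episode. For its block to be solved, the remaining list must miss all of them, which has probability at most $e^{-\kappa}$. So (a) has probability at most $\kappa e^{-\kappa}$.

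(b) *$|Z|<m/(2\lambda_d)$, and no block of $v$ is solved.* Each list independently misses $Z$ with probability at least $1/2$, and its block is then solved. So (b) has probability at most $2^{-\kappa}$.

(c) *$|Z'|\ge m/(4\lambda_d)$, and some hidden block has no guard.* Fix a hidden block, of level $q>d$. Condition on all other lists, and reveal its entries one at a time. With probability at least $1/(8\lambda_d)$, the next entry is a new tree of $Z'$ that is on no other list of an open episode. Its string $y(i)$ is then fresh, and agrees with the target on the first $d$ positions with probability $2^{-d}$. Such a tree is a guard. Hence the block has no guard with probability at most
$$\left(1-2^{-d-3}/\lambda_d\right)^{\lambda_q}\le e^{-\kappa}.$$
So (c) has probability at most $D\kappa e^{-\kappa}$.

There are at most $4I$ non-final phases, each with at most $I+1$ tests. Since $\log I=D^3$ and $\kappa=2^D$, the probability of any bad event is at most $2^{-\kappa/2}$. Assume that none occurs.

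*Soundness.* By Lemma 1, a solved block stays solved while its phase is held. At each iteration the latest test has failed. So $v$ has no solved block, and $|Z|\ge m/(2\lambda_d)$ by (b). By (c), it remains to show that $|Z\setminus Z'|\le m/(4\lambda_d)$.

A tree in $Z\setminus Z'$ plays $1$ at some state $x$ of depth $q>d$. Consider the round in progress at level $q$. The tree was free during the sweeps of this round, since the phases held then are still held. All its targets since the round began have had $0$ in position $q$, so no state of depth $q$ has been switched to $1$.

Thus $x$ already played $1$ when the sweep for $x$ was completed, and the tree belonged to $Z$ at that test. By (a),
$$|Z\setminus Z'|\le\sum_{q>d}2^{q-1}\cdot\frac{2\kappa m}{\lambda_q}\le\frac{2^{1-D}m}{\lambda_d}\le\frac{m}{4\lambda_d}.$$

*Length.* There are $I$ gates of level 1. When one of them becomes current, the preceding sweep has just been completed. By (a), all but $2\kappa m/\lambda_1+\Lambda$ trees are free and select $0^D$. The gate names $10^{D-1}$, so its first test fails, again by (a). Each of these gates therefore takes at least one iteration. ∎

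## 5 Compressing the Data

### 5.1 The Generator

Let $w$ be a power of two, and let $N=w^3$. Assume that $N\ge16\kappa$ and $\log N\le3\cdot2^{D^2}$.

A *table* is a string $A\in\{0,1\}^N$. A *seed* $s$ is a $\kappa$-tuple of positions, written with $\sigma=\kappa\log N$ bits. Let $A[s]$ be the parity of the entries of $A$ at these positions.

Take a complete binary tree of height $p=D(D^2+1)$. The **key** consists of a seed for its root, $2\sigma$ tables for each depth less than $p$, and $2^{11D^2}$ tables for depth $p$. All are uniform and independent. A node with seed $s$ computes $A[s]$ for every table $A$ of its depth. At an internal node, these bits are the seeds of its two children. At depth $p$, they form an output *word*.

The *address* of an episode lists the round numbers, in $\{1,\dots,K\}$, of its enclosing episodes. We write them outermost first, pad with zeros to $D$ entries, and use $D^2+1$ bits per entry. The episode takes its data from the word at this address. Episodes begin in the lexicographic order of their addresses.

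### 5.2 Analysis

**Lemma 3.** *Let $A$ be a uniform table, and let $\mathcal M$ be a random variable with at most $2^{N/16}$ values. Let $s$ be a uniform seed independent of $(A,\mathcal M)$. Replacing $A[s]$ by a fresh uniform bit changes the distribution of $(\mathcal M,s,A[s])$ by at most $2^{-\kappa/2}$ in total variation.*

*Proof.* The distance is $\frac12E|\beta|$, where $\beta=E[(-1)^{A[s]}\mid\mathcal M,s]$. Let $A'$ be a copy of $A$ that is conditionally independent given $\mathcal M$, and let $c=\frac1N\sum_j(-1)^{A_j+A'_j}$. Then $E\beta^2=Ec^\kappa$. Moreover,
$$P(A=a,A'=a')\le2^{-N}\sum_\mu P(A=a\mid\mathcal M=\mu).$$
Hoeffding's inequality for a uniform $a'$ now gives
$$P(|c|>1/2)\le2^{N/16}\cdot2e^{-N/8}\le2^{-\kappa}.$$
Hence $E\beta^2\le2\cdot2^{-\kappa}$, and Cauchy–Schwarz completes the proof. ∎

A *reader* is a randomised procedure that receives the words in lexicographic order and keeps at most $N/16$ bits between words. It knows its position, and its computation is unrestricted.

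**Lemma 4.** *The probabilities that a reader accepts generated words and uniform independent words differ by at most $2^{-\kappa/3}$.*

*Proof.* Replace the outputs of the tables by fresh random bits, one table at a time, in order of increasing depth. When table $A$ is treated, the seeds at its depth are already uniform and independent. Fix all other tables that are still in use.

Processing the words below one node of this depth is then a randomised map from the reader's memory, the seed $s$ and the bit $A[s]$ to its next memory. Replace the bits $A[s]$ one at a time, from the last node to the first. At each replacement, the subsequent computation does not involve $A$, and $s$ is independent of $A$ and the preceding memory. So Lemma 3 applies. The total change is at most
$$2^p\left(2\sigma p+2^{11D^2}\right)2^{-\kappa/2}\le2^{-\kappa/3}.\qquad∎$$

A **network** is an acyclic circuit of *units*. Each unit computes an affine function of the inputs and earlier units, or the positive part $(\cdot)^+$ of such a function. Fan-in and coefficients are unrestricted. A Boolean operation on bits takes $O(1)$ units. The next lemma is the source of the exponent 3.

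**Lemma 5.** *For each table of $w^3$ bits, a network with $O(w)$ units maps the binary address of a position to its entry.*

*Proof.* Split the address into three parts with $w$ possible values each. Compute indicator vectors $e,e',e''$ of the three parts. Each indicator is the positive part of one minus a Hamming distance.

Regard the table as a $w\times w$ array of $w$-bit integers $W_{ab}$. The addressed integer is
$$y=\sum_b\Big(\sum_aW_{ab}e_a-2^w(1-e'_b)\Big)^+.$$
For $j=w-1,\dots,0$, compute $y_j=(y-2^j+1)^+-(y-2^j)^+$ and replace $y$ by $y-2^jy_j$. The $y_j$ are its binary digits. Output $\sum_j(y_j+e''_j-1)^+$. ∎

## 6 Realising the Process as a Game

### 6.1 Networks from Min States

Give each input of a network *weight* 1. The weight of a unit is the sum of the weights of its arguments, each multiplied by the absolute value of its coefficient. Constant terms contribute nothing.

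**Lemma 6.** *Let $H_1,\dots,H_k$ be states. Take a network with $k$ inputs and $r$ units, whose outputs $g_1,\dots,g_\nu$ have total weight at most $1/2$. One can add $O(r+\nu)$ Min states, including a base $B$ and signals $\langle g_1\rangle,\dots,\langle g_\nu\rangle$, such that:*

1. *the base and the signals terminate with probability at least $1/2$, and every cycle among the new states contains $B$;*
2. *for every $h\in\mathbb R^k$, the equations of the new states have a solution with $H_j=B+h_j$ for all $j$ and $\langle g\rangle=B+g(h)$ for every output $g$.*

*Proof.* Represent each input and unit as a difference $P-P'$. For input $j$, take $(P,P')=(H_j,B)$. For $a_0+\sum_ja_j(P_j-P'_j)$, take
$$P=a_0+\sum_j(a_j^+P_j+a_j^-P'_j),\qquad P'=\sum_j(a_j^+P'_j+a_j^-P_j),$$
where $a^-=(-a)^+$. For a positive part, use $(P-P')^+=P-\min(P,P')$.

Create states for $P$ and $P'$, each divided by the weight of the unit. The coefficients in their forms then sum to 1. Units of weight zero are constants and need no states.

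If output $j$ is $P_j-P'_j$, define
$$B=\sum_jP'_j,\qquad\langle g_j\rangle=P_j+\sum_{j'\ne j}P'_{j'}.$$
These forms have coefficient sums at most $1/2$. After substituting $H_j=B+h_j$, the equation for $B$ is a contraction in $B$, so it has a solution. ∎

### 6.2 Construction

Fix a key, and hence all the data.

**Slots.** For each level $d$, create one *slot* for each position of a non-final phase owned by an episode of level $d$. Number the slots $1,\dots,L$, by decreasing level and then by increasing position.

While $v$ is current, the phases of the open episodes occupy their slots. A slot is *live* if its phase is held, hidden or current. Let $f_\ell=1$ if slot $\ell$ has a held phase, and $f_\ell=0$ otherwise.

The vector $f$ determines $v$. Moreover, *the bits $f_1,\dots,f_{\ell-1}$ determine whether slot $\ell$ is live, and which phase occupies it.* Indeed, the live slots of an open episode run up to and including its first zero. The next level has an open episode exactly when this zero exists and is at a gate, and it is the episode preceding that gate.

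**Constants.** Let $\Delta$ be a large integer, chosen after $D$, $w$ and the key. In this subsection and in Lemma 7, asymptotic notation involving $\Delta$, and $o(1)$, refer to $\Delta\to\infty$. Put
$$\Delta_\ell=\Delta^{3^{L-\ell}},\qquad\varepsilon_\ell=\frac1{4L\Delta_\ell},\qquad\tau=2^{-D}\varepsilon_1,\qquad c_d=D+1-d.$$

**States.** A *link* of slot $\ell$ is a form $\text{link}_\ell(y)=(1-\varepsilon_\ell)y+\varepsilon_\ell\langle g\rangle$. Each link has its own signal.

The Max state $X_{i,x}$ has forms $X_{i,x0}$ and $X_{i,x1}$, where $X_{i,z}$ means $Y_{i,z,1}$ for a leaf $z$. Write $X_i$ for the root of tree $i$. For each slot $\ell$, of level $d$, and each $b\in[\kappa]$, define
$$Y_{i,z,\ell}=\min\big\{\text{link}_\ell(Y_{i,z,\ell+1}),\ \text{link}_\ell(H_{\ell,1}+c_d),\dots,\text{link}_\ell(H_{\ell,\kappa}+c_d)\big\},$$
$$H_{\ell,b}=\min\big\{\langle\Delta_\ell\cdot[\ell\text{ is live}]\rangle,\ \text{link}_\ell(X_1),\dots,\text{link}_\ell(X_m)\big\},$$
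with $Y_{i,z,L+1}=\langle e_{i,z}\rangle$. We call $H_{\ell,b}$ a *hub*. Every link is associated with one tree $i$.

**Signals.** We specify the signals as functions of $f$. Suppose tree $i$ lies in block $b$ of the phase in a live slot $\ell$, and this phase names leaf $z$. Then two links are *enabled*: the one from $H_{\ell,b}$ to $X_i$, and the one from $Y_{i,z,\ell}$ to $H_{\ell,b}$. The link from $Y_{i,z,\ell}$ to $Y_{i,z,\ell+1}$ is enabled when no other link of that state is. All remaining links are disabled.

Call a tree *special* if it has exactly one hidden leaf $z'$. If this leaf has level $q$, put
$$t_i=-c_q,\qquad e_{i,z}=\begin{cases}-c_q+\tau^2\rho(z)&\text{if }\rho(z)<\rho(z'),\\ \rho(z)/2^{D+2}&\text{otherwise.}\end{cases}$$
In every other tree, put $t_i=0$ and $e_{i,z}=\tau\rho(z)$.

The signal of a link of tree $i$ and slot $\ell$ is $t_i$, with two modifications.

- If the link is disabled, add $3\Delta_\ell/\varepsilon_\ell$.
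- If it is the enabled link from a hidden leaf $z$ of a non-special tree to its hub, add the *offset* $\tau\rho(z)/\varepsilon_\ell$. This is at most 1.

**Computing the signals.** The network has inputs $h_{\ell,b}=H_{\ell,b}-B$. It computes $f_\ell$ as the OR over $b$ of $(2h_{\ell,b}/\Delta_\ell-1)^+$. The analysis will show that these quantities are bits.

Each signal is a linear combination of Boolean functions of $f$, and these functions do not depend on $\Delta$. They can be computed by running the generator for the relevant episodes and applying the definitions of Section 4. This takes $2^{O(D^2)}$ Boolean operations and table lookups. By Lemma 5, the network has $w\cdot2^{O(D^2)}$ units.

Liveness and enabling at slot $\ell$ are computed from earlier slots only. The corresponding terms have coefficients $O(\Delta_\ell^2)$. Their weights are therefore $O(\Delta_\ell^2/\Delta_{\ell-1})=o(1)$, or zero if $\ell=1$. All other terms have coefficients of absolute value at most $D$, and weights $O(1/\Delta)$. So Lemma 6 applies for large $\Delta$.

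Every cycle of the resulting game contains a link, a signal or the base, and each link leads to a signal with positive probability. Hence the game is stopping. Including an absorbing state, it has at most $w\cdot2^{C_0D^2}$ states, for an absolute constant $C_0$.

### 6.3 Analysis

**Lemma 7.** *Let $\Delta$ be large enough, and let $(\pi,v)$ be sound. Under $V^\pi$, the values of the leaves in each tree increase strictly with rank. Consequently, a Max state has positive gain if $\pi$ does not take its preferred action, and negative gain otherwise.*

*Proof.* We construct a fixed point of $F_\pi$, measuring all values relative to $B$. For now, give the signals the values prescribed for $v$. Let $\mathcal B$ be the following box of hub values.

| Hub $H_{\ell,b}$, in a slot of level $d$ | Range |
|---|---|
| slot not live | $\{0\}$ |
| block of a hidden gate | $[-c_d,\,-c_d+\tau^22^D]$ |
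| unsolved block of a held or current phase | $[1-c_d,\,1/4]$ |
| solved block of a held phase | $\{\Delta_\ell\}$ |

Given a point of $\mathcal B$, evaluate the states $Y$, then the trees, and then the hubs. We show that this continuous map takes $\mathcal B$ into itself.

All values encountered are at least $-D$. A disabled link of slot $\ell$ thus has value at least $3\Delta_\ell-D$. Every $Y$ or $H$ state of that slot has another option of value at most $2\Delta_\ell$, so disabled links can be ignored. An enabled link without an offset acts as
$$y\mapsto t_i+(1-\varepsilon_\ell)(y-t_i). \tag{2}$$

*Leaves.* By Lemma 1, each leaf has an enabled link to at most one hub. A leaf with no such link has value $t_i+\theta(e_{i,z}-t_i)$, where $\theta=\prod_\ell(1-\varepsilon_\ell)=1-o(1)$. Set aside for the moment targets linked to hubs.

- In a special tree with hidden leaf of level $q$, the leaves ranked below it have values $-c_q+\theta\tau^2\rho(z)$. The hidden leaf has value $o(1)$. The leaves above it have values $\rho(z)/2^{D+2}-o(1)$.
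- In any other tree, every leaf has value $\tau(\rho(z)+o(1))$. For a hidden leaf this is due to the offset, since its hub contributes between $0$ and $\tau^22^D=o(\tau)$.

In both cases the values increase with rank and lie in $[t_i,1/4]$.

Now consider a leaf linked to a hub of a held or current phase of level $d$. It is the target of its tree. The hub has value at least $1-c_d$, so by (2) the leaf has value at least $1-o(1)$. Thus all leaves are in rank order.

*Hubs.* A hub whose slot is not live evaluates to $0$. For a live hub, (2) shows that each tree of its block contributes a value between $t_i$ and the value of its selected leaf.

- In a hidden block of level $q$, each $t_i$ is $0$ or $-c_q$. A guard contributes at most $-c_q+\tau^22^D$. So the hub lies in its range.
- In an unsolved held or current block of level $d$, all hidden leaves have level greater than $d$, by Lemma 1. Hence $t_i\ge1-c_d$. Some tree selects a leaf other than its target, and contributes at most $1/4$.
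- In a solved block, each contribution is $\Delta_\ell+c_d$ passed through $\ell+1\le2L$ links of slots at most $\ell$. Each link loses at most $\varepsilon_\ell(\Delta_\ell+2D)\le1/(2L)$. Since $c_d\ge1$, the hub evaluates to $\Delta_\ell$.

Brouwer's theorem gives a fixed point $h\in\mathcal B$. At this point, $(2h_{\ell,b}/\Delta_\ell-1)^+$ is $1$ for solved blocks of held phases and $0$ for all other hubs. Every held phase has a solved block. So the network computes the vector $f$ of $v$, and outputs the signals that we assumed.

Lemma 6 now supplies values for $B$ and the network states. The forms of the states $X$, $Y$ and $H$ have coefficient sum exactly 1, so adding $B$ to their relative values preserves their equations. We have found a fixed point of $F_\pi$, which must be $V^\pi$.

Finally, every leaf under the preferred action of a state outranks every leaf under its other action. This gives the signs of the gains. ∎

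*Proof of Theorem 1.* Let $w$ be the largest power of two with $w\cdot2^{C_0D^2}\le n$, and let $C=3C_0+12$. Then
$$N/32\ \ge\ n^3/2^{CD^2}\ \ge\ n^2\ \ge\ 2^{12D^2},\qquad\log N\le3\cdot2^{D^2}. \tag{3}$$
So the assumptions of Section 5 hold. Draw a uniform key and build its stopping game.

*Part 2.* Let $\pi^\star$ take the preferred action everywhere in the final phase. This policy and phase form a sound pair, so all gains under $\pi^\star$ are negative. If $\pi(s)\ne\pi^\star(s)$, then (1) gives $V^\pi(s)<V^{\pi^\star}(s)$.

It follows that every $\pi\ne\pi^\star$ has an improving switch to an action of $\pi^\star$. Otherwise $F_{\pi^\star}V^\pi\le V^\pi$, and (1) would give $V^{\pi^\star}\le V^\pi$.

At each Max state, modify the action not used by $\pi^\star$. It now makes its original move with probability $\delta>0$, and stays in place otherwise. The game remains stopping, and no value changes. Gains of switches away from $\pi^\star$ are multiplied by $\delta$, and the other gains are unchanged. For small $\delta$, max-gain therefore only switches towards $\pi^\star$, and stops within $n$ switches.

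Discount the game as in Section 2.1, and pad it to $n$ states with absorbing Min states. For $\gamma$ close to 1, this conclusion and the signs in Lemma 7 persist.

*Part 1.* A reader can simulate the ideal run and decide whether it succeeds. It reads the data of an episode when that episode begins. Between words it keeps the algorithm's memory, the policy, the data of the open episodes, and some counters. By (3), these take at most
$$n^3/2^{CD^2}+2^{12D^2}\le N/16$$
bits. By Lemmas 2 and 4, the ideal run on generated data succeeds with probability at least $1-2^{-\kappa/2}-2^{-\kappa/3}\ge1-2^{-D}$.

When it succeeds, Lemma 7 shows that each reported set is the true improving set of the game. By induction, the algorithm with the same coins performs the same $I=2^{D^3}$ iterations on the game. ∎

## 7 Cubic Memory Suffices

Let $\mathcal H$ be the set of maps $\pi\mapsto J^\pi$ that arise from $n$-state games with the given $S_{\max}$. We use the following form of Warren's theorem: $r$ real polynomials of degree at most $e$ in $k$ variables, where $r\ge k\ge2$, take at most $(50er/k)^k$ sign patterns in $\{-,0,+\}^r$ [14, Theorem 6.2.1].

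Treat the $2n^2+2n$ numbers $\gamma T(s,a,s')$ and $R(s,a)$ as variables. Fix an action at every state of both players. By Cramer's rule, the gain of each unused action has the sign of a polynomial of degree at most $n+1$. The signs of these $n2^n$ polynomials determine Min's best responses and every $J^\pi$. Hence $\log|\mathcal H|=O(n^3)$.

### 7.1 Algorithm

Let $\mathcal V\subseteq\mathcal H$ contain the maps consistent with the observations so far. Call $\pi$ *settled* if more than half of $\mathcal V$ agree on its improving set, and denote that set by $\hat J^\pi$. A *predicted path* switches one state of $\hat J^\pi$ at each step, leaves only settled policies, and switches no state twice.

The algorithm chooses, by a fixed rule, a predicted path from its current policy that ends at an unsettled policy or at one with $\hat J^\pi=\emptyset$. It follows the path to its end, or until an observation contradicts a prediction. It then updates $\mathcal V$ and repeats.

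### 7.2 Analysis

**Lemma 8.** *Such a path always exists.*

*Proof.* We first note a property of games. Let $\alpha,\beta$ be policies that differ at $s$ and agree outside $A\cup\{s\}$, and suppose neither has an improving state in $A$. Then $s$ is not improving for both. Indeed, suppose $s\in J^\alpha$, and let $\alpha'$ be $\alpha$ switched at $s$. Since $\alpha'$ and $\beta$ differ only in $A$, (1) gives
$$V^\alpha(s)<V^{\alpha'}(s)\le V^\beta(s).$$
Symmetrically, $s\in J^\beta$ would give the reverse inequality. Any two majorities of $\mathcal V$ intersect, so the property also holds for the predictions at settled policies.

Now suppose that every predicted path from the current policy ends at a settled policy. We claim that, for any such path and any set $A$ of states it has not switched, the path extends within $A$ to a policy with $\hat J\cap A=\emptyset$.

Use induction on $|A|$. If the endpoint does not qualify, choose $s\in\hat J\cap A$. Apply the hypothesis to $A\setminus\{s\}$ twice, once without switching $s$ and once after switching it. By the property above, one of the two resulting policies has $s\notin\hat J$. This proves the claim, and taking $A=S_{\max}$ proves the lemma. ∎

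*Proof of Theorem 2.* Every switch made is improving, because the algorithm abandons a path at the first wrong prediction. A wrong prediction or an unsettled endpoint at least halves $\mathcal V$. Otherwise the path ends at an optimal policy. The true map stays in $\mathcal V$, so there are at most $\log|\mathcal H|+1$ paths, each with at most $n$ switches.

The algorithm need not store its observations. It stores its initial policy, the iteration count, and the index of one map in $\mathcal H$ consistent with the run. Being deterministic, it recovers the whole history by simulating itself on that map. This takes $O(n^3)$ bits. ∎

## 8 Summary

On two-action stochastic games, with unrestricted computation per iteration, the memory that an algebraic algorithm needs for a polynomial iteration bound lies between $n^{3-o(1)}$ and $O(n^3)$ bits. With $n^{3-\epsilon}$ bits, neither randomisation nor simultaneous improving switches can keep up with the max-gain rule on our games. The exponent is the same on both sides because a game has about $n^2$ real parameters, and each can store about $n$ bits that affect its improving sets.

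The lower bound has three limitations. First, most states of our games belong to Min, whose best response evaluates the network unseen. In an MDP the algorithm would control those states and could refuse to update them, so our proof does not apply. Second, the result says nothing about bounds that depend on bit-size or on the discount factor. For a fixed discount factor, switching all improving states is already strongly polynomial [12]. Third, the proof uses the fact that the algorithm makes only improving switches. It does not cover queries to arbitrary policies.
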